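# TILT-GT: ACCELERATION AND ITS LIMITS UNDER ANGLE AND LENGTH CONSTRAINTS IN GRADIENT TRACKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient tracking can let each node choose its own update direction, provided that the direction passes alignment and length tests against the tracked gradient. Existing guarantees bound how slow accepted directions can be. We ask how fast they can be. We consider smooth strongly convex objectives with condition number $\kappa$, given bounds on the curvature and the initial error. Under exact averaging, with test thresholds of ratio $\chi$, the best deterministic first-order selector needs $\Theta(\kappa/\chi+\sqrt\kappa)$ rounds per halving of the error. The term $\kappa/\chi$ persists even for selectors that know the whole objective. The angle, in contrast, costs almost nothing. Suppose that every step must lie within a fixed angle $\varphi>0$ of the negative gradient, and that $\chi$ may be of order $\kappa$. Then $O_\varphi(2^{\log^*\kappa}\sqrt\kappa)$ rounds suffice, and the optimal $O_\varphi(\sqrt\kappa)$ suffices when $\varphi>60^\circ$. At angle zero, predetermined stepsizes need about $\kappa^{0.786}$ rounds. With shared randomness and a smaller lower threshold, the construction extends to every symmetric connected network with spectral gap $\Delta$. There it uses $\widetilde O_\varphi(\sqrt\kappa/\Delta)$ rounds per halving and no additional messages.

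## 1 INTRODUCTION

In decentralized training, nodes minimize a shared objective while communicating only with their neighbors. Gradient tracking gives each node an estimate of the global gradient, which the node turns into a step. TTA-GT (Anonymous, 2027) chooses this step adaptively to reduce time to accuracy. Its convergence theorem covers any direction that is sufficiently aligned with the tracked gradient and not too long.

That theorem has to cover the worst accepted directions, so it weakens as the tests are loosened. Let $\chi$ be the ratio of the two test thresholds. With equal local smoothness constants, the number of rounds it certifies per halving is at least of order $\chi^2\kappa$. When $\Delta\le1/2$, it is at least of order $\chi^2\kappa^{3/2}/\Delta^2$ (Appendix B). This leaves open how much a good selector can gain while passing the same tests.

The difficulty is that momentum steps need not pass them. Such a step may be orthogonal to the gradient or point uphill. Moreover, gradients are observed only at the iterates, so any point that a method wants to query must be reached by accepted steps. For steps exactly along the gradient, no predetermined schedule attains the accelerated rate.

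In this paper, we give lower bounds for selectors and a construction, Tilt-GT, that meets or nearly meets them. First, under exact averaging, we determine the optimal rate of deterministic first-order selectors for every $\chi$, up to absolute constants. When $\chi\le\sqrt\kappa$ and $\kappa\ge64$, second-order directions can improve this worst-case rate by at most a constant factor. We then show that, once long steps are allowed, an arbitrarily narrow cone around the gradient restores Nesterov's exponent $1/2$. Finally, we use shared randomness to run the construction inside the unmodified tracking recursion on a general network. Like TTA-GT, our selectors do not require the objective to decrease in every round.

## 2 Related Work

**Gradient tracking.** Linear convergence is known for common and for uncoordinated stepsizes (Nedić et al., 2017a;b). Koloskova et al. (2021) obtain $\widetilde O(\kappa/\Delta)$ rounds when the mixing spectrum stays away from $-1$. Song et al. (2021) attain optimal complexity with a different recursion. These works do not ask how fast the standard recursion can be when each step is tested against the tracker.

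**Gradient-related directions and long steps.** Sharp rates are known for the worst directions that satisfy an angle condition (de Klerk et al., 2017; Uschmajew & Vandereycken, 2021). They are no better than the rate of gradient descent. The fastest earlier guarantees that we know inside a narrow cone use angle zero. Silver stepsizes need $O(\kappa^{0.7865})$ rounds (Altschuler & Parrilo, 2025). Following Ma & Chen (2026), the silver exponent was proved optimal for deterministic predetermined schedules (Liu & Ye, 2026; Jeong & Hong, 2026). Adaptive stepsizes improve the convex exponent from about $1.2716$ to $1.275$ (arXiv:2612.38130), against Nesterov's $2$. In the strongly convex case, we reach the optimal exponent at every positive angle.

**Accelerated outer loops.** Our outer recursion is that of Nesterov (1983) and Güler (1992). We use it with inexact inner solvers, in the spirit of Monteiro & Svaiter (2013) and Lin et al. (2015). Replacing the prescribed query point by one that satisfies a sign condition is related to acceleration with line search (Nesterov et al., 2021). We also borrow projection onto a separating halfspace (Solodov & Svaiter, 1999) and agreement by randomly shifted rounding (Impagliazzo et al., 2022). Those accelerated methods may query any point. Our task is to reach useful query points by accepted steps, without paying a logarithmic factor for the travel.

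## 3 Problem Setup

### 3.1 Decentralized Gradient Tracking Model

There are $n$ nodes. They minimize $F=\frac1n\sum_i f_i$ on $\mathbb R^p$, with minimizer $x^\star$ and minimum $F^\star$. The strong convexity and smoothness constants are $m$ and $\ell$, and $\kappa=\ell/m$. For a mixing matrix $W$, put $\tilde x_i^t=\sum_jW_{ij}x_j^t$ and $\tilde s_i^t=\sum_jW_{ij}s_j^t$. One round is

$$x_i^{t+1}=\tilde x_i^t-d_i^t,\qquad s_i^{t+1}=\tilde s_i^t+\nabla f_i(x_i^{t+1})-\nabla f_i(x_i^t),\tag{1}$$

with $s_i^0=\nabla f_i(x_i^0)$. The mean tracker always equals the mean local gradient.

*Exact averaging* means $W=J:=\frac1n\mathbf 1\mathbf 1^\top$. In that case, nodes that start together and follow one deterministic rule share a single iterate $y$, and $\tilde s_i=\nabla F(y)$.

### 3.2 Accepted Direction Set

A *selector* is a rule for choosing the directions $d_i^t$, possibly with memory. It is *first-order* if it learns about the objectives only through values and gradients at the iterates. The tests of TTA-GT are

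$$\langle d_i^t,\tilde s_i^t\rangle\ge\theta_-\|\tilde s_i^t\|^2,\qquad \|d_i^t\|\le\theta_+\|\tilde s_i^t\|.\tag{2}$$

The thresholds $0<\theta_-\le\theta_+$ may depend on constants such as $m$ and $\ell$, but not on the particular objective or starting point. We write $\chi=\theta_+/\theta_-$.

For large $\chi$, these tests admit nearly orthogonal directions. We therefore also study a stricter requirement. A selector has *aperture* $\varphi$ if

$$\langle d_i^t,\tilde s_i^t\rangle\ge\cos\varphi\,\|d_i^t\|\,\|\tilde s_i^t\|\quad\text{for all }i,t.\tag{3}$$

### 3.3 Round Complexity Metric

Let $E_0$ be a given bound on the initial objective gap. A selector has *time constant* $T$ and *prefactor* $C$ if, on every instance in every dimension,

$$\|x_i^t-x^\star\|^2\le C\,\frac{E_0}{m}\,2^{-t/T}\quad\text{for all }i,t.\tag{4}$$

We write $\log^*\kappa$ for the number of base-two logarithms needed to reduce $\kappa$ to at most $1$. A subscript $\varphi$ allows hidden constants to depend on $\varphi$.

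## 4 Method: Tilt-GT

### 4.1 Tilted Steps and Certificates

Set $h=1/(4\ell)$ and $\theta=h/2$. For the current iterate $y$ and the gradient $g$ read there, write

$$\hat g=g/\|g\|,\qquad \hat y=y-hg,\qquad w=y-2hg.$$

Suppose that we want to remove a displacement $e$ with $\langle g,e\rangle\ge0$. We add to the gradient step the *tilt*

$$c(g,e)=\sin\varphi\cos\varphi\,\|e\|\,\hat g+\sin^2\!\varphi\;e.\tag{5}$$

The step stays within angle $\varphi$ of $g$, and the displacement shrinks by the factor $\cos\varphi$.

Progress is recorded in *certificates*. We write $z\to v\ [\lambda,x,S]$ if

$$2\lambda\big(F(x)-F(u)\big)+\|v-u\|^2+S\le\|z-u\|^2\quad\text{for all }u.\tag{6}$$

Here $\lambda>0$ is the *weight*, $x$ is the *witness*, and $S\in\mathbb R$ is the *surplus*.

A *call* of weight $\lambda$ at a target $z$ is a finite, possibly empty, sequence of rounds that starts from the current iterate. It returns a pair $(x,\xi)$ such that $z\to z+\xi\ [\lambda,x,S]$ for some $S$.

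### 4.2 Accelerated Epochs

Given $x_0=v_0$ and $a_0\ge0$, a *chain* performs, for $k=1,2,\dots$,

$$\begin{gathered}
a_k=\frac{1+\sqrt{1+4a_{k-1}^2}}2,\qquad z_k=x_{k-1}+\frac{v_{k-1}-x_{k-1}}{a_k},\\
(x_k,\xi_k)=\mathrm{Call}(z_k),\qquad v_k=v_{k-1}+a_k\xi_k.
\end{gathered}\tag{7}$$

The points $x_k,v_k,z_k$ exist only in memory. The iterate moves only inside calls.

**Algorithm 1** Tilt-GT with calls of weight $\lambda$.

> Set $x=y$ and $E=E_0$. Repeat the following *epoch*.
> 1. Put $R=\sqrt{2E/m}$, $G=\sqrt{mE}/2$ and $a_0=(m\lambda)^{-1/2}$.
> 2. Run (7) from $x_0=v_0=x$ for $M=\lceil4a_0\rceil$ calls, and set $x=x_M$. The gradient $g$ is read at the start of the epoch and after every move. If a reading has $\|g\|\le G$, abandon the chain and set $x=y$ instead.
> 3. Replace $E$ by $E/2$.

If the iterate reaches $x^\star$, it stays there.

### 4.3 Reaching the Targets

We say that $y$ *serves* $z$ if $\langle g,y-z\rangle\le\theta\|g\|^2$. In that case the gradient at $y$ already yields a certificate at $z$. Otherwise a tilted step brings $y$ closer to $z$. Repeating this step may cost order $\log\kappa$ rounds per call. Appendix A specifies three ways to reduce that cost.

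*Direct* moves toward the target as far as (2) allows. *Bounce* looks for a distant point from which the target is one accepted step away. Every failed attempt raises the objective value found by the next one, so failures are rare.

*Nested* works at every aperture. It moves the iterate and the target toward each other, and then runs a shorter accelerated chain. Each level of nesting makes the travel negligible for an exponentially longer chain. Hence $\log^*\kappa$ levels suffice.

## 5 Convergence Analysis

**Assumption 1** (Objectives). *Each $f_i$ is convex with $\ell$-Lipschitz gradient, and $F$ is $m$-strongly convex. Both constants are known.*

**Assumption 2** (Communication matrix). *$W$ is symmetric and doubly stochastic, and $\sigma=\|W-J\|_2<1$. We write $\Delta=1-\sigma$.*

**Assumption 3** (Initialization). *All nodes start at a common point $y_0$. They know a number $E_0>0$ with $F(y_0)-F^\star\le E_0$ and $\frac1n\sum_i\|\nabla f_i(y_0)\|^2\le2\ell E_0$.*

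For $n=1$, the second inequality follows from the first. All theorems are stated under these assumptions.

**Theorem 1** (Optimal rate under the tests). *Let $W=J$, $\kappa\ge4$ and $\chi\ge1$.*

*(a) Some deterministic first-order selector obeys (2) with $\theta_-=1/(8\ell)$ and $\theta_+=\chi\theta_-$. It has an absolute prefactor and*
$$T=O(\kappa/\chi+\sqrt\kappa).$$

*(b) Already for $n=1$, every deterministic first-order selector that obeys (2) with ratio $\chi$ has $T\ge(\kappa/\chi+\sqrt\kappa)/20$, whatever its prefactor. If $\kappa\ge8\chi$, then $T\ge\kappa/(16\chi)$ holds for every selector that obeys these tests, even one that is given $F$ in full.*

**Theorem 2** (Every positive aperture). *Let $W=J$ and $0<\varphi<\pi/2$. Some deterministic first-order selector has aperture $\varphi$ and obeys (2) with $\theta_-=1/(4\ell)$ and $\theta_+=O(\varphi^{-4})/m$. It has prefactor $O(\varphi^{-8})$ and*
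$$T=O\!\left(\frac{\sqrt{\log(4/\varphi)}}{\varphi}\;2^{\log^*\kappa}\sqrt\kappa\right).$$

**Theorem 3** (Optimal rate above $60^\circ$). *Let $W=J$ and $\pi/3<\varphi<\pi/2$. Some deterministic first-order selector has aperture $\varphi$ and obeys (2) with $\theta_-=\Omega_\varphi(1/\ell)$ and $\theta_+=O_\varphi(1/m)$. It has prefactor $O_\varphi(1)$ and $T=O_\varphi(\sqrt\kappa)$.*

**Theorem 4** (General networks). *Fix $0<\varphi<\pi/2$ and let $\varepsilon,\eta\in(0,1/2)$. Suppose that the nodes know $n$ and $\sigma$ and share a source of randomness. Some first-order selector for (1) has aperture $\varphi$ and obeys (2) with $\theta_+=O_\varphi(1/m)$ and the threshold $\theta_->0$ of Appendix G. It sends no messages beyond those of (1). With probability at least $1-\eta$, it stops with $\max_i\|x_i-x^\star\|^2\le\varepsilon E_0/m$ within*
$$O_\varphi\!\left(\frac{2^{\log^*\kappa}\sqrt\kappa}{\Delta}\,\log\frac1\varepsilon\,\log\frac{np\kappa\log_2(1/\varepsilon)}{\eta\Delta}\right)\ \text{rounds.}$$

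The two constraints therefore act very differently. Under exact averaging, a length ratio $\chi$ buys a speedup of order $\min\{\chi,\sqrt\kappa\}$ over constant-step gradient descent. With long steps available, the aperture may even shrink as $\kappa^{-o(1)}$ without changing the exponent $1/2$.

## 6 HARD INSTANCES

This section proves Theorem 1(b). We use the inequality $1-a\ge4^{-a}$ for $0\le a\le1/2$.

### 6.1 An Instance for Every Selector

Let $\kappa\ge8\chi$, and let $F$ be the even function on $\mathbb R$ with $F(0)=F'(0)=0$ and the following second derivative. It equals $m$ on $[-1,1]$, equals $\ell$ outside $[-2,2]$, and is linear in between. By (2), every direction has the sign of $y$.

Suppose that $\theta_-\ge4/\ell$. Whenever $|y|\ge4$, we have $|d|\ge\theta_-\ell(|y|-2)\ge2|y|$, so $|y-d|\ge|y|$. The run from $y_0=4$ does not converge.

Otherwise $m\theta_+<4\chi/\kappa\le1/2$. The run from $y_0=1$ then satisfies $(1-4\chi/\kappa)y_t\le y_{t+1}\le y_t$. Hence $y_t^2\ge2^{-16\chi t/\kappa}$, and (4) forces $T\ge\kappa/(16\chi)$.

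### 6.2 Instances for First-Order Selectors

We use Corollary 3 of Drori & Taylor (2022). Consider any deterministic method with $N$ first-order queries, and the $m$-strongly convex, $\ell$-smooth functions on $\mathbb R^{2N+1}$ with $\|y_0-x^\star\|\le1$. The worst-case distance from the output to $x^\star$ is at least $\kappa^{-1/4}(1-\kappa^{-1/2})^N$.

Taking $E_0=\ell/2$ and $N\to\infty$ in (4) gives $T\ge\sqrt\kappa/4$. This also exceeds $\kappa/(16\chi)$ when $\kappa<8\chi$. In all cases,
$$T\ge\max\{\kappa/(16\chi),\sqrt\kappa/4\}\ge(\kappa/\chi+\sqrt\kappa)/20.\qquad\square$$

## 7 Conclusions

Under exact averaging, the tests of TTA-GT limit acceleration through the ratio of their thresholds, and we determined this limit up to constants. With long steps, a fixed angle condition costs at most a factor $O_\varphi(2^{\log^*\kappa})$. We do not know whether an unbounded factor is necessary for $\varphi\le60^\circ$. We also do not claim that the dependence on $\Delta$ in Theorem 4 is optimal. The constants are large, and the selectors are meant to show what the tests permit.

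## AI USE STATEMENT

This paper was produced by an AI system. The proofs have not been machine-checked, and no experiments were run.

## A Complete Tilt-GT Pseudocode

Direct and Bounce have weight $h$. Each checks, on entry and after every move, whether $y$ serves $z$. As soon as it does, the call returns $(w,-hg)$. Note that $z$ serves itself.

**Direct$(z)$.**

> Repeat: put $e=y-z-\theta g$ and apply $d=\theta g+\min\{1,(\chi-1)\theta\|g\|/\|e\|\}\,e$.

**Bounce$(z)$.** Put $\beta=\frac12-\cos\varphi$, $\rho_1=8R/\beta$ and $\rho_2=2\rho_1/\beta$. A unit vector $\psi$ is stored between calls. It is arbitrary at the start of an epoch.

> 1. If $\langle\hat g,\psi\rangle>1/2$, move to $z-\rho_1\psi$.
> 2. Put $\omega=(\psi-\hat g)/\|\psi-\hat g\|$ and move to $z+\rho_2\omega$.
> 3. If $\langle\hat g,\omega\rangle\ge\cos\varphi$, move to $z$.
> 4. Otherwise declare a *miss*, set $\psi=\hat g$, and repeatedly apply $d=\theta g+c(g,y-z-\theta g)$.

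The remaining procedures are defined recursively, with parameters from Appendix B. Those of level $j$ have weight $\lambda_j$.

**Run$_0$.**

> Take $N_0$ steps $d=hg$. Return the mean of their points $w$ and the total displacement of $y$.

**Nested$_j(z)$.**

> 1. Set $q=z$. Repeat $b_j$ times:
>    - Put $\alpha=\max\{0,\langle g,q-\hat y\rangle\}/\|g\|^2$, with $\alpha=\infty$ if $g=0$.
>    - If $\alpha\ge\lambda_j$, record $(\lambda_j,w)$, set $q\leftarrow q-\lambda_jg$, and go to step 3.
>    - Put $\hat q=q-\alpha g$. If $\alpha>0$ and $\alpha\|g\|\ge\delta\|y-q\|$, record $(\alpha,w)$ and set $q\leftarrow\hat q$.
>    - Apply $d=hg+c(g,\hat y-\hat q)$.
> 2. Obtain $(x',\xi')$ from Run$_j$. Record $(\lambda_j,x')$ and set $q\leftarrow q+\xi'$.
> 3. Let $\Lambda$ be the total recorded weight. Return the weighted mean $x$ of the recorded points and $\xi=(\lambda_j/\Lambda)(q-z)$.

**Run$_{j+1}$.**

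> Run (7) from $x_0=v_0=y$ and $a_0=0$, with $M_j$ calls of Nested$_j$. Return $(x_{M_j},v_{M_j}-v_0)$.

## B Explicit Convergence Constants

For $k\ge1$, the sequence in (7) satisfies $a_k\ge1$, $a_k^2-a_k=a_{k-1}^2$ and $\frac12\le a_k-a_{k-1}\le1$.

Let $\delta=(1-\cos\varphi)/2$. Let $N$ be the least integer with $N\ge8$ and $\delta N\ge40\ln N$. Then $80/\delta\le N=O(\varphi^{-2}\log(4/\varphi))$. Starting from $\nu_0=4$, $N_0=N$, $\lambda_0=Nh$ and $K_0=2\sqrt N$, define

$$\begin{gathered}
M_j=\nu_{j+1}=2^{\nu_j},\qquad b_j=\nu_jN,\qquad \tau_j=(1-\delta)^{b_j},\qquad B_j=2K_j+2\sqrt{b_j}+6/\delta,\\
N_{j+1}=M_j(N_j+b_j),\qquad \lambda_{j+1}=a_{M_j}^2\lambda_j,\qquad K_{j+1}=10M_j^2B_j^2.
\end{gathered}$$

Here $a_{M_j}$ is computed from $a_0=0$, so $M_j^2/4\le\lambda_{j+1}/\lambda_j\le M_j^2$. The sequence $B_j$ increases, and $12\le B_0=O(\varphi^{-2})$.

**Precision.** We have $B_0\le N^4$. If $B_j\le N^{\nu_j}$, then $K_{j+1}\le N^{3\nu_j}$, and hence
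$$B_{j+1}\le N^{4\nu_j}\le N^{\nu_{j+1}}.$$
Since $\tau_j\le N^{-40\nu_j}$, it follows that

$$8M^4B_j^3\tau_j\le1\quad\text{whenever }M\le N^{9\nu_j}.\tag{8}$$

**Cost.** We have $b_0/N_0=4$. For $j\ge1$, the bound $N_j\ge N\nu_1\cdots\nu_j$ gives $b_j/N_j\le16^{1-j}$. Thus $\prod_j(1+b_j/N_j)\le11$, and $N_j+b_j\le11N\prod_{i<j}M_i$. Since $\lambda_j\ge hN4^{-j}\prod_{i<j}M_i^2$,

$$N_j+b_j\le11\cdot2^j\sqrt{N\lambda_j/h}.\tag{9}$$

**The rate certified for TTA-GT.** Theorem 1 of Anonymous (2027) gives a time constant of order $1/(m\theta_-)$. Take all local smoothness constants equal to $\ell$. Condition (21) of that paper implies $\theta_-\le1/(48\chi^2\ell)$. Substituting its weights (20) into the first condition of its (22) gives $\sigma^2\ell^3\theta_+^4/\theta_-^2=O(m\Delta^4)$. These yield the two orders quoted in Section 1.

## C Auxiliary Estimates

**Lemma 1** (Tilt). *Let $g\ne0$, $\langle g,e\rangle\ge0$ and $\alpha>0$. Then $d=\alpha g+c(g,e)$ is within angle $\varphi$ of $g$ and satisfies $\langle d,g\rangle\ge\alpha\|g\|^2$. Moreover, $\|e-c(g,e)\|\le\cos\varphi\,\|e\|$.*

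*Proof.* The component of $c$ along $\hat g$ is at least $\sin\varphi\cos\varphi\|e\|$. Its orthogonal component has norm at most $\sin^2\varphi\|e\|$. This gives the first two claims. Next, $e-c=\cos^2\varphi\,e-\sin\varphi\cos\varphi\|e\|\hat g$. The cross term in its squared norm is nonpositive, and the other two terms sum to $\cos^2\varphi\|e\|^2$. $\square$

**Lemma 2** (One gradient). *Suppose that $\|g-\nabla F(y)\|\le\|g\|/(8\sqrt\kappa)$. Then, for every $z$ and $\alpha>0$,*
$$z\to z-\alpha g\ \big[\alpha,\ w,\ 2\alpha\langle g,z-\hat y\rangle-\alpha^2\|g\|^2\big].$$

*Proof.* Strong convexity and Young's inequality give
$$F(u)\ge F(y)+\langle g,u-y\rangle-\frac{\|g-\nabla F(y)\|^2}{2m}\ge F(y)+\langle g,u-y\rangle-\frac h{32}\|g\|^2.$$
Smoothness gives $F(w)\le F(y)-(2-\frac14-\frac12)h\|g\|^2$. Together these imply $\langle g,\hat y-u\rangle\ge F(w)-F(u)$. Insert this into
$$\|z-u\|^2-\|z-\alpha g-u\|^2=2\alpha\langle g,\hat y-u\rangle+2\alpha\langle g,z-\hat y\rangle-\alpha^2\|g\|^2.\qquad\square$$

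**Lemma 3** (Operations on certificates).

*(i) Certificates $z\to v$ and $v\to v'$ combine into a certificate $z\to v'$. Weights and surpluses add, and the witness is the weighted mean.*

*(ii) If $y\to y+\xi\ [\lambda,x,S]$, then $q\to q+\xi\ [\lambda,x,S-2\|\xi\|\|q-y\|]$ for every $q$.*

*(iii) If $z\to z+\xi\ [\lambda,x,S]$ and $0<\gamma\le1$, then $z\to z+\gamma\xi\ [\gamma\lambda,x,\gamma S]$.*

*(iv) In a chain with calls of weight $\lambda$, put $\Phi_k(u)=2\lambda a_k^2(F(x_k)-F(u))+\|v_k-u\|^2$. If call $k$ has surplus $S$, then $\Phi_k(u)+a_k^2S\le\Phi_{k-1}(u)$.*

*Proof.* For (i), add the two inequalities and use convexity of $F$.

For (ii), replacing $y$ by $q$ changes $\|y+\xi-u\|^2-\|y-u\|^2$ by $2\langle\xi,q-y\rangle$.

For (iii), multiply (6) by $\gamma$, add $(1-\gamma)\|z-u\|^2$, and use convexity of the squared norm.

For (iv), apply (6) at $u'=(1-1/a_k)x_{k-1}+u/a_k$ and multiply by $a_k^2$. We have $a_k(z_k-u')=v_{k-1}-u$ and $a_k(z_k+\xi_k-u')=v_k-u$. Convexity gives $a_k^2F(u')\le a_{k-1}^2F(x_{k-1})+a_kF(u)$, and $a_k=a_k^2-a_{k-1}^2$. $\square$

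**Epoch estimates.** Suppose that an epoch starts with $F(x)-F^\star\le E$. Then $\Phi_0(x^\star)\le2R^2$. Whenever $\Phi_k(x^\star)\le4R^2$, the definition of $\Phi_k$ and strong convexity give

$$F(x_k)-F^\star\le4E\,\frac{a_0^2}{a_k^2},\qquad x_k,\ v_k,\ z_{k+1}\ \text{lie within }2R\text{ of }x^\star.\tag{10}$$

Since $a_M\ge3a_0$, (10) at $k=M$ gives $F(x_M)-F^\star\le E/2$.

We allow readings with $\|g-\nabla F(y)\|\le G/(8\sqrt\kappa)$. If $\|g\|>G$, Lemma 2 applies. If $\|g\|\le G$, then $F(y)-F^\star\le(2G)^2/(2m)=E/2$, so an abandoned epoch also halves the bound.

To prove (4), it therefore suffices to establish three facts for each epoch:

- $\Phi_k(x^\star)\le4R^2$ throughout.
- The epoch has at most $T$ rounds.
- Its iterates stay within $C'R$ of $x^\star$.

The prefactor is then $O(C'^2)$.

## D Proof of Theorem 1(a)

For $\chi<2$, use $d=\theta g$, which has $T=O(\kappa)$. For $\chi\ge2$, use Algorithm 1 with Direct. Then $a_0=2\sqrt\kappa$ and $M\le9\sqrt\kappa$.

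### D.1 Distance to the Next Target

If $y$ serves $z$, then $\langle g,z-\hat y\rangle\ge h\|g\|^2/2$. Lemma 2 with $\alpha=h$ gives nonnegative surplus. Hence $\Phi_k(x^\star)\le2R^2$, and (10) holds throughout.

When call $k$ returns, $x_k=y-2hg$, so $\|\nabla F(x_k)\|\ge\|g\|/2$. By (10), $\|\nabla F(x_k)\|^2\le8\ell E$. Therefore $\|y-x_k\|=2h\|g\|\le2R/\sqrt\kappa$. Also $\|z_{k+1}-x_k\|\le4R/a_0$. Thus every call starts with

$$\|y-z\|\le4R/\sqrt\kappa.\tag{11}$$

This includes the first call of an epoch. There the distance is either zero or at most $2\sqrt2R/\sqrt\kappa$, by the bound from the previous epoch.

### D.2 Round Count

Suppose that $y$ does not serve $z$. Then $e=y-z-\theta g$ satisfies $\langle g,e\rangle>0$, and hence $\|e\|\le\|y-z\|$. The direction of Direct obeys (2). It either lands on $z$, or reduces $\|y-z\|$ by at least $(\chi-1)\theta\|g\|\ge\chi\theta G/2$.

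Since $R/(\theta G)\le23\kappa$, (11) shows that a call takes at most $1+184\sqrt\kappa/\chi$ rounds. An epoch therefore takes $O(\sqrt\kappa+\kappa/\chi)$ rounds. Its iterates stay within $6R$ of $x^\star$. $\square$

## E Proof of Theorem 2

We say that *Run$_j$ is valid* if the following holds from any starting iterate $y$. It uses at most $N_j$ rounds and returns $(x,\xi)$ with $y\to y+\xi\ [\lambda_j,x,S]$ for some $S\ge0$. Moreover, $x$, $y+\xi$ and all its iterates lie within $K_j\sqrt S$ of $y$.

Run$_0$ is valid. By Lemma 2, each step gives $y\to y-hg\ [h,w,h^2\|g\|^2]$. These combine by Lemma 3(i). By Cauchy–Schwarz, all the relevant points lie within $2\sum h\|g\|\le2\sqrt{NS}$ of the start.

### E.1 From a Run to a Call

In this subsection and the next, we drop the subscript $j$.

**Lemma 4.** *Suppose that Run$_j$ is valid and that Nested$_j(z)$ starts with $\|y-z\|=r$. Let $y^{\rm end}$ be its last iterate. Then there is $S\ge0$ such that*

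$$z\to z+\xi\ \big[\lambda,\ x,\ S/B^2-B^2\tau^2r^2\big].\tag{12}$$

*Moreover, $\|\xi\|\le B\sqrt S$ and $\|x-y^{\rm end}\|\le B\sqrt S$. All iterates lie within $r+B\sqrt S$ of $z$.*

*Proof.* **Contraction.** The points $\hat y$ and $\hat q$ are the projections of $y$ and $q$ onto the halfspace $\{u:\langle g,u-\hat y\rangle\le0\}$. Thus $e=\hat y-\hat q$ satisfies $\langle g,e\rangle\ge0$ and $\|e\|\le\|y-q\|$. By Lemma 1, the new iterate is within $\cos\varphi\|y-q\|$ of $\hat q$. If $q$ is not replaced by $\hat q$, then $\|q-\hat q\|\le\delta\|y-q\|$. In both cases the round multiplies $\|y-q\|$ by at most $\cos\varphi+\delta=1-\delta$.

**Certificate.** A record of weight $\alpha'$ in step 1 satisfies $\alpha'\|g\|^2\le\langle g,q-\hat y\rangle$. Lemma 2 certifies the corresponding move of $q$ with surplus $\alpha'^2\|g\|^2$. Let $S$ be the sum of these surpluses, plus that of Run$_j$ if it is executed.

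Run$_j$ starts with $\|y-q\|\le\tau r$. By Lemma 3(ii), translating its certificate to $q$ loses at most
$$2K\sqrt S\,\tau r\le S/2+2K^2\tau^2r^2.$$
Also $\lambda\le\Lambda\le(b+1)\lambda$. Parts (i) and (iii) of Lemma 3 now give a surplus of at least $S/(2b+2)-2K^2\tau^2r^2$. This implies (12).

**Distances.** In step 1, $q$ travels a total distance of at most $\sqrt{bS}$. Hence $\|\xi\|\le(\sqrt b+K)\sqrt S$.

Suppose that a repetition of step 1 begins with target $q'$ and distance $r'$. From then on, every iterate lies within $r'+(\sqrt b+K)\sqrt S$ of $q'$. Applied to the first repetition, this proves the bound on the iterates.

It remains to show that every recorded point is within $B\sqrt S$ of $y^{\rm end}$. There are three kinds.

- The witness of Run$_j$ is within $2K\sqrt S$.
- A point recorded because $\alpha\ge\lambda$ is at distance $2h\|g\|\le2\lambda\|g\|\le2\sqrt S$.
- For any other record, $\delta r'\le\alpha\|g\|\le\sqrt S$ and $\alpha\|g\|\ge h\|g\|-r'$. Hence $\|w-q'\|\le r'+2h\|g\|\le5\sqrt S/\delta$. It follows that $\|w-y^{\rm end}\|\le(6/\delta+\sqrt b+K)\sqrt S$.

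The same bound then holds for their weighted mean $x$. $\square$

### E.2 From a Call to the Next Run

**Lemma 5.** *If Run$_j$ is valid, then so is Run$_{j+1}$.*

*Proof.* The round count is at most $M_j(N_j+b_j)=N_{j+1}$. Let $r_k$ and $S_k$ be the quantities of Lemma 4 for call $k$, and let $y_k$ be its last iterate. Put $D=B\max_k\sqrt{S_k}$ and $U_k=\|x_k-v_k\|$. Then $U_0=0$ and $r_k\le D+U_{k-1}/a_k$. Since $a_k\le M$ and $M\ge16$,

$$\begin{aligned}
U_k&\le\|x_k-y_k\|+\|y_k-z_k\|+\|z_k-v_{k-1}\|+a_k\|\xi_k\|\\
&\le D+(r_k+D)+(1-1/a_k)U_{k-1}+MD\\
&\le U_{k-1}+2MD.
\end{aligned}$$

Thus $U_k\le2M^2D$ and $r_k\le3M^2D$. Each $v_k$ is within $M^2D$ of the starting point. Each $x_k$ and $z_k$ is then within $3M^2D$ of it, and every iterate is within $7M^2D$.

Sum Lemma 3(iv) over the chain, using $a_0=0$. This gives a certificate $v_0\to v_M$ with weight $\lambda_{j+1}$ and witness $x_M$. By (12) and (8), its surplus is at least
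$$\frac{D^2}{B^4}-9M^7B^2\tau^2D^2\ge\frac{D^2}{2B^4}=:S'.$$
Finally, $7M^2D\le10M^2B^2\sqrt{S'}=K_{j+1}\sqrt{S'}$. $\square$

### E.3 Level Selection and Contraction Verification

If $N>4\kappa$, use $d=hg$. Its time constant is $O(\kappa)=O(\sqrt{N\kappa})$, as required.

Otherwise $m\lambda_0\le1$. Let $L$ be the largest $j$ with $m\lambda_jB_j^4\le B_0^4$. Use Algorithm 1 with Nested$_L$, and write $B=B_L$ and $\tau=\tau_L$. The choice of $L$ gives
$$1\le B^2/B_0^2\le a_0\le M_LB_{L+1}^2,$$
where the last inequality uses maximality and $\lambda_{L+1}\le M_L^2\lambda_L$. Hence $M\le5a_0\le N^{9\nu_L}$, so (8) applies.

**Rounds.** If $L\ge1$, then $1\ge m\lambda_L\ge mhN\nu_L^2/4$. This gives $\nu_L\le\kappa$, so $L\le\log^*\kappa$. By (9), the number of rounds in an epoch is at most
$$M(N_L+b_L)\le110\cdot2^{\log^*\kappa}\sqrt{N\kappa}.$$

**Potential.** We maintain the invariant $\|y-x\|\le3B_0^2R$ at the start of every epoch. Suppose that $r_1,\dots,r_k\le4B_0^2R$, which holds for $k=1$. Using $a_i\le2M$, Lemma 3(iv), (12) and (8), we obtain
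$$\Phi_k(x^\star)+\sum_{i\le k}\frac{a_i^2S_i}{B^2}\le2R^2+64M^3B^6\tau^2R^2\le4R^2.$$
Thus (10) holds, and $B\sqrt{S_k}\le2B^2R/a_0\le2B_0^2R$. It follows that $r_{k+1}\le2B_0^2R+4R\le4B_0^2R$, which closes the induction. By Lemma 4, all iterates lie within $7B_0^2R$ of $x^\star$.

An abandoned epoch can be completed with exact gradients, ignoring the stopping rule. Its iterates therefore obey the same bound.

At the end of an epoch, $\|y-x\|\le2\sqrt2B_0^2R'$, where $R'=R/\sqrt2$ is the next radius. Since $B_0\ge12$, the invariant is restored even if $y$ is displaced by a further $R'$. Appendix G uses this margin.

**Tests.** Lemma 1 gives aperture $\varphi$ and $\theta_-=h$. Every move has $\|g\|>G$, so $\|d\|\le14B_0^2R\le40B_0^2\|g\|/m$. Since $B_0=O(\varphi^{-2})$, the theorem follows. $\square$

## F Proof of Theorem 3

Use Algorithm 1 with Bounce. Section D.1 uses only the fact that calls return at serving points. Hence (10) and (11) hold.

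### F.1 Verification of the Tests

Let $u$ be a unit vector with $\langle u,\hat g\rangle\ge1/2$, and let $\|e\|\le\beta\rho/2$. Then $\rho u+e$ is within angle $\varphi$ of $g$, because
$$\langle\rho u+e,\hat g\rangle\ge\rho\,\frac{1-\beta}2\ge\Big(\frac12-\beta\Big)\rho\Big(1+\frac\beta2\Big)\ge\cos\varphi\,\|\rho u+e\|.$$

The direction in step 1 has this form with $u=\psi$ and $\rho=\rho_1$, since $\|y-z\|\le4R=\beta\rho_1/2$. If the new point does not serve $z$, its gradient satisfies $\langle g,\psi\rangle<0$.

Step 2 therefore always begins with $\langle\hat g,\psi\rangle\le1/2$. Consequently

$$\langle\psi,\omega\rangle=\langle\hat g,-\omega\rangle=\|\psi-\hat g\|/2\ge1/2.\tag{13}$$

Its direction has the same form with $u=-\omega$ and $\rho=\rho_2$, since $\|y-z\|\le\rho_1=\beta\rho_2/2$. Step 3 checks the angle explicitly, and Lemma 1 covers step 4.

All iterates lie within $2\rho_2$ of $x^\star$. Hence $G<\|g\|\le2\ell\rho_2$ and $\|d\|\le4\rho_2$ at every move. This gives $\theta_+=O_\varphi(1/m)$. In steps 1–3 we have $\|d\|\ge R$, so $\langle d,g\rangle\ge R\cos\varphi\,\|g\|^2/(2\ell\rho_2)$. In step 4 we have $\langle d,g\rangle\ge\theta\|g\|^2$. Thus $\theta_-=\Omega_\varphi(1/\ell)$.

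### F.2 Counting the Misses

Let $Y=z+\rho_2\omega$ and $Y'=z'+\rho_2\omega'$ be the locations of two consecutive misses in one epoch. Put $g=\nabla F(Y)$. Then $\langle\hat g,\omega\rangle<\cos\varphi$. The stored vector remains $\psi=\hat g$ until the second miss, so (13) gives $\langle\hat g,\omega'\rangle\ge1/2$. By convexity and (10),

$$F(Y)-F^\star\le\|g\|(\rho_2\cos\varphi+2R)\le\|g\|\rho_2,$$
$$F(Y')-F(Y)\ge\|g\|(\beta\rho_2-4R)\ge\tfrac12\beta\|g\|\rho_2.$$

The objective gap therefore grows by a factor of at least $1+\beta/2$ from one miss to the next. Every miss is at a distance between $\rho_2/2$ and $2\rho_2$ from $x^\star$. These gaps thus differ by a factor of at most $16\kappa$, and an epoch has $O_\varphi(\log2\kappa)$ misses.

In step 4, Lemma 1 at least halves $\|y-z\|$ in each round. A point that does not serve $z$ has $\|y-z\|>\theta G\ge R/(23\kappa)$. Each miss thus costs $O_\varphi(\log2\kappa)$ rounds. The epoch takes at most $3M+O_\varphi(\log^22\kappa)=O_\varphi(\sqrt\kappa)$ rounds. $\square$

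## G Proof of Theorem 4

### G.1 The Selector

Each node stores a copy of the selector of Appendix E with aperture $\varphi/2$. We call its iterate $y$ the *reference point*. By enlarging $\ell$ by a factor that depends only on $\varphi$, we may assume that $N\le4\kappa$. Let $T$ bound the number of moves per epoch, and put $C_1=7B_0^2$. Define

$$Q=\Big\lceil\log_2\frac{16C_1^2}\varepsilon\Big\rceil,\qquad \upsilon=\frac{\varphi}{1000\kappa^{3/2}},\qquad \mu=\frac{\upsilon}{8\sqrt p},\qquad P=6C_1\sqrt n,$$
$$\zeta=\frac{\eta\mu}{24pHQ(T+1)},\qquad \theta_-=\frac{\zeta}{8HP\ell}.$$

Here $H$ is the least positive integer for which $\sigma^HP\le\zeta$. Since $H\sigma^H\le(2/\Delta)e^{-\Delta H/2}$, we have
$$H=O_\varphi\Big(\frac1\Delta\log\frac{np\kappa Q}{\eta\Delta}\Big).$$

Each gradient reading is implemented by a *phase*.

1. Every node applies $d_i=\theta_-\tilde s_i$ for $H$ rounds.
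2. It rounds each coordinate of $\tilde x_i$ and of $\tilde s_i/\ell$ to a grid of mesh $\mu R$. The grid has a fresh uniform shift, shared by all nodes.
3. It uses $\ell$ times the second rounded vector as $g$. In the first phase of an epoch, it also resets $y$ to the first rounded vector.

If the stored selector then moves from $y$ to $y'$, the node applies $d_i=\tilde x_i-y'$ for one round. Otherwise the epoch has ended, and the next phase begins. The nodes stop after $Q$ epochs, which take at most $Q(T+1)(H+1)$ rounds.

Any direction that violates (2) or (3) is replaced by $\theta_-\tilde s_i$. The tests thus hold on every run. We show that, with probability at least $1-\eta$, all copies agree and no direction is replaced.

### G.2 Agreement on the Gradient

We use stacked vectors and count time from the start of a phase. Assume that the copies have agreed so far and that

$$\|x^0-Jx^0\|\le\zeta R,\qquad\|s^0\|\le P\ell R.\tag{14}$$

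Assumption 3 gives this for the first phase. We claim that, for $0\le t\le H$,
$$\|x^t-W^tx^0\|\le\zeta R/4,\qquad\|s^t-W^ts^0\|\le4H\zeta\ell R.$$
Suppose that this holds before time $t$. The earlier trackers then have norm at most $2P\ell R$. The first error at time $t$ is thus at most $2H\theta_-P\ell R=\zeta R/4$. All positions up to time $t$ are then within $2\zeta R$ of $Jx^0$. Each gradient increment in (1) has norm at most $4\zeta\ell R$, which gives the second bound.

By the choice of $H$,
$$\|x^H-Jx^0\|\le\zeta R/2,\qquad\|s^H-Js^0\|\le5H\zeta\ell R.$$
Let $\bar x$ be the mean position at time $0$. The mean tracker at that time is within $\zeta\ell R$ of $\nabla F(\bar x)$. Hence every $\tilde x_i$ is within $6H\zeta R$ of $\bar x$, and every $\tilde s_i/\ell$ is within $6H\zeta R$ of $\nabla F(\bar x)/\ell$.

For each of the $2p$ coordinates, the values held by the nodes lie in an interval of length $12H\zeta R$. Conditionally on the past, this interval contains a rounding boundary with probability at most $12H\zeta/\mu$. There are at most $Q(T+1)$ phases. A union bound gives a total failure probability of at most $\eta$.

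On success, the rounded vectors are within $\upsilon R/4$ of $\bar x$ and $\nabla F(\bar x)/\ell$, respectively. In a phase that follows a move, $y=\bar x$ exactly. In any other phase, $y$ is the rounded position. In both cases,

$$\|\tilde x_i-y\|\le\upsilon R,\qquad\|\tilde s_i-g\|\le\upsilon\ell R,\qquad\|g-\nabla F(y)\|\le\upsilon\ell R\le\frac G{8\sqrt\kappa}.\tag{15}$$

The same estimates show that resetting $y$ at the start of an epoch displaces it by less than that epoch's $R$. Appendix E.3 therefore applies to the reference points.

### G.3 Verification of the Tests and the Invariant

At a move, $d=y-y'$ satisfies $\|d\|\ge h\|g\|>hG\ge R/(12\kappa)$. By (15), $d_i$ and $\tilde s_i$ differ from $d$ and $g$ by relative errors of at most $\varphi/80$. Their angle is therefore at most $\varphi/2+\varphi/20$, which is less than both $\varphi$ and $\pi/3$.

Also, $\|d_i\|/\|\tilde s_i\|$ is within a factor $2$ of $\|d\|/\|g\|$. Hence
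$$\langle d_i,\tilde s_i\rangle\ge\frac h4\|\tilde s_i\|^2\ge\theta_-\|\tilde s_i\|^2,\qquad\|d_i\|\le\frac{80B_0^2}m\|\tilde s_i\|.$$
With $\theta_+=80B_0^2/m$, no direction is replaced, and all nodes land on $y'$.

It remains to restore (14). The reference points lie within $C_1R$ of $x^\star$, so $\|s^H\|\le3C_1\sqrt n\,\ell R$. A move adds at most the same amount to this norm and leaves no disagreement. If there is no move, $R$ shrinks by the factor $\sqrt2$, and the bounds at time $H$ already imply (14) for the new radius.

At the end of epoch $Q$, every node is within $2C_1R$ of $x^\star$, where $R^2=2^{2-Q}E_0/m$. The choice of $Q$ gives $\|x_i-x^\star\|^2\le\varepsilon E_0/m$. $\square$
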